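# ON BRANCHING WITH COVERS: AN EXPONENTIAL COEFFICIENT HIERARCHY FOR BRANCH-AND-BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A 0-1 model can be tightened with the inequalities induced by covers, and it can be split by branching on them. Both operations use only the coefficients 0, 1 and −1. We show that this restriction can have an exponential cost, as can every other constant bound on the coefficients. For each fixed $k\ge1$ there are infeasible systems in $n$ binary variables, with integer coefficients of absolute value at most $k+1$, that have branch-and-bound trees of linear size whose disjunctions obey the same bound. Yet every tree whose disjunctions have coefficients of absolute value at most $k$ needs more than $2^{n^\delta}$ nodes, where $\delta>0$ is a small absolute constant. This remains true if every node is given all the inequalities implied by a single constraint together with the branching decisions. The main tool is a Littlewood-Offord inequality for points lying near many independent facets of a polyhedron.

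**Key words:** maximal covers, branch-and-bound, general disjunctions, knapsack constraints, lower bounds.

**MSC:** 90C10, 90C57, 03F20

**RESUMEN**

Para cada $k\ge1$ fijo se prueba que existen sistemas infactibles con $n$ variables 0-1 y coeficientes enteros acotados por $k+1$ que admiten árboles de ramificación de tamaño lineal con disyunciones sujetas a la misma cota. En cambio, todo árbol cuyas disyunciones tienen coeficientes acotados por $k$ necesita más de $2^{n^\delta}$ nodos, siendo $\delta>0$ una constante absoluta pequeña. Esto sigue siendo cierto aunque se añadan todos los cubrimientos maximales implicados por cada restricción.

**Palabras clave:** cubrimientos maximales, ramificación y acotación, restricciones de tipo mochila.

## 1. INTRODUCTION

Suppose that we have to prove the infeasibility of the system

$$a_ix\le b_i\quad\forall i\in I,\qquad x\in\{0,1\}^n. \tag{1}$$

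Proving a bound on the optimal value of a 0-1 program is a task of this kind. Each constraint of (1) becomes a knapsack constraint after complementing some variables.

A cover $C$, given by two disjoint index sets $C^+,C^-$ and an integer $k_C$, induces the inequality

$$\sum_{j\in C^+}x_j-\sum_{j\in C^-}x_j\le k_C-|C^-|. \tag{2}$$

Escudero-Muñoz (2002) characterize the maximal covers implied by a knapsack constraint, that is, those whose inequalities are not dominated. Their purpose is to tighten a model so that it takes less effort to solve. The left-hand side of (2) can also be used for branching, see Owen-Mehrotra (2001) and Yang et al. (2021). We ask how much is lost by a procedure that uses covers in both ways and makes every choice optimally.

Dadush-Tiwari (2020) show that coefficients with polynomially many digits suffice for branching, up to a polynomial factor in the size of the tree. Lower bounds for trees with general disjunctions are given in Fleming et al. (2021), Dey et al. (2023) and Gläser-Pfetsch (2024), but they do not distinguish between two constant bounds on the coefficients. Basu et al. (2022) obtain exponential gaps by restricting the number of non-zero coefficients. For cutting planes, Galesi et al. (2015) and de Rezende et al. (2020) show that small coefficients have a cost when memory is limited. We know of no earlier superpolynomial gap between two constant coefficient bounds for branching on 0-1 systems with bounded coefficients.

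Our main result, Theorem 2, gives an exponential gap between any two consecutive bounds. In the case of covers, it gives systems of knapsack constraints with weights 1 and 2 that are refuted by at most $n$ Chvátal-Gomory cuts with coefficients $0,\pm1,\pm2$. Branching and cutting with covers takes more than $2^{n^\delta}$ steps on these systems, even if all the maximal covers of the constraints, and all their liftings, are free.

The proof turns a small tree into a short communication protocol, as in Impagliazzo et al. (1994) and Beame et al. (2018). The obstacle is that a small tree may be very deep, so that a node is described by a great many inequalities. We show that, near a suitably chosen point, few of them matter.

Section 2 defines the trees and relates them to cuts. Section 3 proves the Littlewood-Offord inequality. Section 4 constructs the systems and their short refutations, and Section 5 proves the lower bound. Section 6 contains the conclusions.

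## 2. TREES AND CUTS

**Definition 1.** A vector or matrix is **$k$-bounded** if its entries are integers of absolute value at most $k$. An inequality or a linear form is $k$-bounded if its coefficient vector is. Right-hand sides are not restricted.

**Definition 2.** A **tree** is a rooted binary tree in which each inner node has a **disjunction** $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. The arcs to its children carry the inequalities $\pi x\le\pi_0$ and $-\pi x\le-\pi_0-1$. The disjunction is $k$-bounded if $\pi$ is.

For a node $\nu$, let $F_\nu$ be the set of 0-1 points that satisfy the inequalities on the path from the root to $\nu$, and let

$$P_\nu=\bigcap_{i\in I}\operatorname{conv}\{x\in F_\nu\mid a_ix\le b_i\}.$$

**Definition 3.** A tree is a **refutation** of (1) if $P_\nu=\emptyset$ for every leaf $\nu$. It is a **$(k,t)$-refutation** if, in addition, each path from the root contains at most $t$ disjunctions that are not $k$-bounded.

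The set $P_\nu$ is contained in the LP relaxation at $\nu$, so every ordinary branch-and-bound proof of infeasibility is a refutation. Proposition 1 shows that Definition 3 also accounts for cuts. It uses the simulation of cuts by branchings from Beame et al. (2018).

**Proposition 1.** Suppose that a branch-and-cut procedure proves (1) infeasible by branching on $k$-bounded disjunctions and appending inequalities of the following kinds.

(a) Inequalities with arbitrary coefficients, each valid for the 0-1 points that satisfy one constraint of (1) and the current branching inequalities.

(b) $k$-bounded Chvátal-Gomory cuts, or $k$-bounded split cuts from arbitrary disjunctions, for the current LP relaxation.

(c) Inequalities induced by covers that are implied by a non-negative combination of the constraints of that relaxation.

If the nodes and the inequalities of kinds (b) and (c) number $S$ in total, then (1) has a $(k,1)$-refutation with at most $4S$ nodes.

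**Proof.** We build a tree so that the current relaxation always contains $P_\nu$, where $\nu$ is the current node. Branchings are copied. Inequalities of kind (a) already hold on $P_\nu$.

For an inequality $\pi x\le\alpha$ of kind (b) or (c), branch on $(\pi,\lfloor\alpha\rfloor)$ and continue in the first child. Let $\nu'$ be the second child. For a split cut, and in particular for a Chvátal-Gomory cut, one more branching at $\nu'$ on the disjunction of the cut gives two leaves with empty polytopes. In case (c), the polytope $\{x\in[0,1]^n\mid\pi x\ge\alpha+1\}$ has 0-1 vertices. All of them violate the combination of constraints, so $P_{\nu'}=\emptyset$. ∎

Proposition 2 shows that covers can replace other disjunctions at a moderate cost when the tree is shallow.

**Proposition 2.** If (1) has a $(k,0)$-refutation of depth $D$, then it has a $(1,0)$-refutation with at most $(2n+1)^{DL}$ leaves, where $L=\lceil\log_2(k+1)\rceil$.

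**Proof.** Write the vector at the root as $\pi=\sum_{l<L}2^l\pi^l$, with each $\pi^l$ 1-bounded. Branch until all the values $\pi^lx$ are fixed. This gives at most $(2n+1)^L$ cases, each of which determines $\pi x$. In each case, continue recursively with the appropriate subtree. ∎

Thus a single 2-bounded disjunction costs only a factor $O(n^2)$. The question is whether these factors can be kept from multiplying along a long path.

## 3. POINTS NEAR MANY FACETS

Halász (1977) bounds the probability that several linear forms in random signs all take prescribed values. O'Donnell et al. (2022) bound the probability of lying near the boundary of a polyhedron. We need the probability of lying near $r$ independent facets, where the facets may depend on the point and there are too many choices for a union bound.

**Definition 4.** An integer matrix with $r$ rows is **$R$-spread** if it has $R$ non-singular $r\times r$ submatrices on pairwise disjoint sets of columns.

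Lemma 1 provides many distant vectors in the cone generated by the rows of such a matrix. They will be used in Theorem 1.

**Lemma 1.** Let $B$ be an $R$-spread matrix with $r$ rows, and let $\alpha>0$. There are $2^r$ vectors of the form $\lambda B$, with $\lambda\in[0,\alpha]^r$, any two of which satisfy $\|h-h'\|_2^2\ge R\alpha^2/128$.

**Proof.** Fix $\lambda'$. Each of the $R$ submatrices $B'$ has $|\det B'|\ge1$, so the set

$$\{\lambda\mid\|(\lambda-\lambda')B'\|_\infty\le\alpha/8\}$$

has volume at most $(\alpha/4)^r$. If $\|(\lambda-\lambda')B\|_2^2<R\alpha^2/128$, then $\lambda$ belongs to at least $R/2$ of these sets. Hence such points $\lambda$ occupy a volume of at most $2(\alpha/4)^r$. Fewer than $2^r$ regions of this volume cannot cover $[0,\alpha]^r$, so the vectors can be chosen one after another. ∎

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $r,R,M,\beta,\kappa$ be positive integers such that

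$$R\ge C_0\beta^2\kappa^2r^4\sqrt M. \tag{3}$$

Let $\mathcal F$ be a family of at most $2^r$ affine functions on $\mathbb R^M$ with $\kappa$-bounded coefficient vectors. Let $Y$ be the set of points $s\in\{-1,1\}^M$ such that

(a) $f(s)\le\beta$ for all $f\in\mathcal F$, and

(b) $f(s)\ge-\beta$ for some $r$ functions of $\mathcal F$ whose coefficient vectors form an $R$-spread matrix.

Then $|Y|\le42\cdot2^{M-r}$.

**Proof.** Assume $Y\ne\emptyset$. Each point of the cube will distribute one unit of mass over $Y$. We show that, apart from a small exceptional set, every point of $Y$ receives a mass of order at least $2^r$.

Put $\alpha=1/(2\beta\kappa r)$ and $\varepsilon=1024r/(R\alpha^2)$. By (3), $\varepsilon\le4096/(C_0r\sqrt M)$. By taking $C_0$ large, we may assume that $\varepsilon$ is below any given absolute constant and that $54\varepsilon^2Mr^2\le1$. Define

$$\varphi(u)=\frac{\varepsilon e^{2u}}{1+\varepsilon e^{2u}}-\frac{\varepsilon e^{-2u}}{1+\varepsilon e^{-2u}}.$$

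This function is odd, and $|\varphi(u)|\le3\varepsilon\le1/2$ for $|u|\le1/2$.

*The exceptional set.* For each $r$-tuple from $\mathcal F$ with an $R$-spread matrix, fix $2^r$ vectors as in Lemma 1. There are at most $2^{r^2+r}$ such vectors $h$ in total, and they satisfy $|h_j|\le\alpha\kappa r\le1/2$. Call $s$ *typical* if $\sum_js_j\varphi(h_j)\le1$ for all of them. By Hoeffding's inequality, the fraction of the cube that is not typical is at most

$$2^{r^2+r}\exp\left(-\frac1{18\varepsilon^2M}\right)\le2^{r^2+r}e^{-3r^2}\le2^{-r}. \tag{4}$$

*The masses.* Let $\Delta$ denote the Hamming distance. A point $s'$ of the cube sends to $s\in Y$ the mass

$$p(s,s')=\frac{\varepsilon^{\Delta(s,s')}}{\sum_{s''\in Y}\varepsilon^{\Delta(s'',s')}}.$$

Fix a typical $s\in Y$ and a tuple that satisfies (b) at $s$. Let $h$ range over the $2^r$ vectors of this tuple. By (a) and (b), every $s''\in Y$ satisfies $h(s''-s)\le2\beta r\alpha\le1$. The denominator of $p(s,s')$ is therefore at most

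$$e\sum_{s''\in\{-1,1\}^M}\varepsilon^{\Delta(s'',s')}e^{h(s-s'')}.$$

This sum factors over the coordinates. With $w_j=e^{2h_js_j}$, we obtain

$$e\,p(s,s')\ \ge\prod_{j:\,s'_j=s_j}\frac1{1+\varepsilon w_j}\ \prod_{j:\,s'_j\ne s_j}\frac{\varepsilon}{\varepsilon+w_j}. \tag{5}$$

The sum of the right-hand side of (5) over all $s'$ is

$$\prod_j\bigl(1-s_j\varphi(h_j)\bigr)\ge\exp\Bigl(-\sum_js_j\varphi(h_j)-\sum_j\varphi(h_j)^2\Bigr)\ge e^{-2}.$$

Let $q_h$ be the probability distribution on $s'$ obtained by normalizing that right-hand side. Then

$$p(s,s')\ge e^{-3}\max_hq_h(s'). \tag{6}$$

*The overlap of the distributions.* Under $q_h$ the coordinates are independent, and $s'_j\ne s_j$ with probability $\varepsilon\,\psi(h_js_j)^2$, where

$$\psi(u)=\bigl((\varepsilon+e^{2u})(1-\varphi(u))\bigr)^{-1/2}.$$

As $\varepsilon\to0$, the derivative $\psi'(u)$ tends to $-e^{-u}$ uniformly on $[-1/2,1/2]$. So we may assume that $\psi'\le-1/2$ on this interval. For $a,b\in[0,1]$ we have

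$$\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\exp\bigl(-(\sqrt a-\sqrt b)^2/2\bigr).$$

Applying this in each coordinate, and then Lemma 1, gives for $h\ne h'$

$$\sum_{s'}\min\{q_h(s'),q_{h'}(s')\}\le\sum_{s'}\sqrt{q_h(s')q_{h'}(s')}\le e^{-\varepsilon\|h-h'\|_2^2/8}\le e^{-r}.$$

The maximum of non-negative numbers is at least their sum minus the sum of their pairwise minima. Hence

$$\sum_{s'}\max_hq_h(s')\ge2^r-\binom{2^r}2e^{-r}\ge2^{r-1}.$$

By (6), each typical point of $Y$ receives a mass of at least $e^{-3}2^{r-1}$. The total mass is $2^M$, so $Y$ has at most $2e^3\,2^{M-r}$ typical points. Together with (4), this proves the theorem. ∎

## 4. THE CONSTRAINT SYSTEMS

The **pyramid** of height $p$ has as vertices the pairs $(i,j)$ of non-negative integers with $i+j\le p$. Those with $i+j=p$ are its sources. Every other vertex $(i,j)$ has the predecessors $(i+1,j)$ and $(i,j+1)$.

Given $g:\{0,1\}^{2\ell}\to\{0,1\}$, attach $2\ell$ binary variables to each vertex. The *value* of the vertex is the result of applying $g$ to them. Consider the following **conditions**:

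- Each source has value 1.
- Each vertex whose two predecessors have value 1 has value 1.
- The vertex $(0,0)$ has value 0.

Every assignment violates a condition at some vertex. Denote the variables by $z_1,\dots,z_m$, where $m=\ell(p+1)(p+2)$. Suppose that one player knows the first $\ell$ variables of every vertex and another player knows the rest. They may use common random bits.

We use the three known results below. The first combines the bound on the critical block sensitivity of pyramids in Huynh-Nordström (2012) with the two-party theorem of Göös-Pitassi (2018).

**Proposition 3.** There are fixed $\ell$ and $g$ such that any protocol that finds a violated condition with probability at least $3/4$ on every input exchanges $\Omega(m^{1/4})$ bits.

**Proposition 4** (Nisan (1993)). If $n$ binary variables are divided between two players, any given real linear inequality in them can be tested with $O(\log n)$ bits and error probability at most $1/3$.

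**Proposition 5** (Håstad (1986); see O'Donnell (2014), Section 4.4). Let $\Phi$ be a conjunction of clauses with at most $w$ literals each. Independently, leave each variable free with probability $\theta$, and otherwise fix it to 0 or 1 with equal probabilities. The probability that the restricted function needs a decision tree of depth at least $D$ is at most $(5\theta w)^D$.

We shall replace each $z_i$ by a $(k+1)$-bounded form in new variables, plus a constant. Lemma 2 chooses the forms so that $j$ independent combinations of them can be spanned only by appreciably more than $j$ vectors that are $k$-bounded. Its proof is a sample compression argument.

**Lemma 2.** For all $k,m\ge1$ there is a list $\xi^1,\dots,\xi^d$ of $d=O(km^2)$ vectors of $\mathbb Z^m$, all $(k+1)$-bounded and including the unit vectors, with the following property. Let $v^1,\dots,v^j\in\mathbb R^m$ be linearly independent, and let $r\ge1$. If the $j$ vectors $(v^i\xi^1,\dots,v^i\xi^d)$ lie in the span of $j+r$ vectors that are $k$-bounded, then $j\le5k^2r$.

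**Proof.** Lengthening the list preserves the property, so the unit vectors can be added at the end. Draw the $\xi^\tau$ independently and uniformly from the set $X$ of all $(k+1)$-bounded vectors.

Suppose that the property fails for some $j>5k^2r$, and put $q=j+r\le2m$. Let $V$ be the matrix with rows $v^i$. There are a matrix $T$ and $k$-bounded vectors $\gamma^\tau\in\mathbb Z^q$ such that $V\xi^\tau=T\gamma^\tau$ for all $\tau$. Let $Z$ be the span of the pairs $(\xi^\tau,\gamma^\tau)$, and let

$$E(Z)=\{\xi\in X\mid(\xi,\gamma)\in Z\text{ for some $k$-bounded }\gamma\}.$$

This set contains the whole list. For each $\gamma$, the equation $V\xi=T\gamma$ has at most $(2k+3)^{m-j}$ solutions in $X$. Therefore

$$\frac{|E(Z)|}{|X|}\le\frac{(2k+1)^{j+r}}{(2k+3)^j}\le(2k+1)^re^{-2j/(2k+3)}\le\bigl((2k+1)e^{-2k}\bigr)^r<\frac12.$$

The space $Z$ is spanned by $3m$ of the pairs. There are at most $2m\,d^{3m}(2k+1)^{6m^2}$ ways to choose $q$, the $3m$ indices and their vectors $\gamma^\tau$. Fix one choice and condition on the $\xi^\tau$ with these indices. This determines $Z$. If $|E(Z)|<|X|/2$, the remaining vectors all fall in $E(Z)$ with probability at most $2^{3m-d}$.

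Thus the probability of failure is at most $2m\,d^{3m}(2k+1)^{6m^2}2^{3m-d}$. This is less than 1 when $d$ is a large constant multiple of $km^2$. ∎

We now construct the system for given integers $k\ge1$ and $t\ge2$. Take $\ell$ and $g$ from Proposition 3, and take the smallest pyramid with

$$m\ge\max\{m_0,(kt)^{10}\}. \tag{7}$$

Here $m_0$ is an absolute constant, large enough for all the estimates below. The constants in $O(\cdot)$ are also absolute.

Put two variables in the same **class** if they occupy the same position at vertices with the same value of $i+2j$ modulo 3. There are $6\ell$ classes. The variables of a vertex and of its two predecessors all belong to different classes.

Apply Lemma 2 to each class, and extend its vectors by zeros to $\mathbb Z^m$. Join the lists into one list $\xi^1,\dots,\xi^d$, where now $d\le m^3$. Its indices are called **types**. For each $i\le m$, designate a type whose vector is the $i$-th unit vector as the **unit type** $i$. Set

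$$Q=2m^{11},\qquad H=m^{100},\qquad G=m^{220},\qquad n=dG.$$

Introduce $G$ binary variables of each type. Let $W$ be the $m\times n$ matrix in which every variable of type $\tau$ has the column $\xi^\tau$. Define

$$z(x)=Wx-H\sum_\tau(\xi^\tau)^+-\frac Q2\mathbf 1, \tag{8}$$

where $\xi^+$ is the componentwise positive part of $\xi$ and $\mathbf 1$ is the all-ones vector.

Write each condition as a set of clauses in its at most $6\ell$ variables. For a clause $K$, let $L_K(x)$ be the sum of its literals, with $z_i$ read as $z_i(x)$ and its negation as $1-z_i(x)$. The system is

$$0\le z_i(x)\le1\quad\forall i,\qquad L_K(x)\ge1\quad\text{for every clause }K,\qquad x\in\{0,1\}^n. \tag{9}$$

**Proposition 6.** System (9) has $O(m)$ constraints, all $(k+1)$-bounded and with integer right-hand sides. Its LP relaxation becomes infeasible after $O(m)$ successive $(k+1)$-bounded Chvátal-Gomory cuts.

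**Proof.** Each column of $W$ is supported on one class. Hence $L_K(x)\ge1$ is $(k+1)$-bounded whenever the variables of $K$ belong to different classes. This proves the first claim.

Process the vertices from the sources to $(0,0)$, deriving for each one a set of clauses in its own variables that forces its value to be 1. For a source these clauses are given. For another vertex, take its condition and the clauses derived for its predecessors, and eliminate the variables of the predecessors by resolution. At $(0,0)$, the last condition then yields the empty clause. This takes $O(1)$ steps per vertex, and the variables of every clause used belong to different classes.

Let $K$ be the resolvent of $K'$ and $K''$. Add $L_{K'}\ge1$, $L_{K''}\ge1$ and the non-negativity constraints of the literals of $K$ that occur in only one of $K',K''$. The result is $2L_K(x)\ge1$. Since $L_K$ has integer coefficients and an integer constant term, $L_K(x)\ge1$ is a Chvátal-Gomory cut. The empty clause gives $0\ge1$. ∎

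## 5. TREES WITH $k$-BOUNDED DISJUNCTIONS

Fix a tree in the variables of (9) with at most $2^t$ nodes. Let $\Pi$ be the set of $k$-bounded vectors on its arcs, and put

$$r=t+13,\qquad\eta=m^{-13},\qquad M=dH.$$

**Definition 5.** A random **move** of type $\tau$ is the vector $\mu\in\mathbb Z^n$ obtained as follows. Draw a variable of type $\tau$ and give it the sign $+$. Then, for each $i$, draw $|\xi^\tau_i|$ variables of unit type $i$ and give them the sign opposite to that of $\xi^\tau_i$. All draws are uniform and independent, and $\mu$ is the signed sum of the corresponding unit vectors.

Every move satisfies $W\mu=0$. It involves at most $1+(k+1)m\le m^2/k$ draws.

**Example 1.** If $\xi^\tau=(2,-1,0,\dots,0)$, a move raises one variable of type $\tau$, lowers two variables of unit type 1 and raises one variable of unit type 2. A move of a unit type raises one variable of that type and lowers another.

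Independently, draw $H$ moves of each type, and call them $\mu^1,\dots,\mu^M$. Draw also $Q$ variables of each unit type, called the **core** variables. Lemma 3 shows that a combination of vectors of $\Pi$ that is unaffected by most moves is close to a combination of the rows of $W$.

**Lemma 3.** There is an outcome of the draws in which no variable is drawn twice and the following holds. Let $c$ be a linear combination of at most $r$ vectors of $\Pi$ such that $c\mu^l\ne0$ for at most $\eta H/2$ indices $l$. Then

$$c=vW+\zeta,$$

where $v\in\mathbb R^m$, and $\zeta$ is non-zero on at most a fraction $m^2\eta$ of the variables of each type and on at most $m^4$ core variables.

**Proof.** There are at most $m^{106}$ draws, so a repetition has probability at most $m^{212}/G=m^{-8}$.

The *pattern* of $c$ is the set of all possible moves $\mu$ with $c\mu=0$. There are at most $n^{m^2}$ possible moves. Regard them as linear functionals on a space spanned by $r$ vectors of $\Pi$. The pattern of a vector of this space consists of the moves in the span of at most $r$ of these functionals. Hence the total number of patterns is at most

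$$2^{tr}(n^{m^2}+1)^r\le2^{m^4-3}.$$

Call $c$ *regular* if, for every type, a random move of that type has $c\mu\ne0$ with probability at most $\eta$. This depends only on the pattern. For a pattern that is not regular, Chernoff's inequality shows that the probability of having $c\mu^l\ne0$ for at most $\eta H/2$ indices is at most $e^{-\eta H/8}\le2^{-m^4}$.

Now let $c$ be regular. Two random variables of unit type $i$ have equal coefficients in $c$ with probability at least $1-\eta$. So a single value $v_i$ is taken on at least a fraction $1-\eta$ of that type. Put $\zeta=c-vW$, and note that $\zeta\mu=c\mu$ for every move.

For a random move of any type $\tau$, with probability at least $1-m^2\eta$ we have $\zeta\mu=0$ and $\zeta$ vanishes on all the variables drawn after the first. In that event it also vanishes on the first, which is uniform in type $\tau$. This gives the bound for each type.

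The support of $\zeta$ within the unit types is determined by the pattern. The probability that it contains $m^4$ or more of the core draws is at most $(mQ\eta)^{m^4}\le2^{-m^4}$.

Summing over the patterns, the total probability of failure is at most $1/8+m^{-8}<1$. ∎

Fix such an outcome. Given $s\in\{-1,1\}^M$ and a 0-1 vector $y$ indexed by the core, define the 0-1 point $x(s,y)$ as follows:

- The core variables take the values $y$.
- A variable with sign $\pm$ in $\mu^l$ takes the value $(1\pm s_l)/2$.
- All other variables are 0.

A move of type $\tau$ contributes $(\xi^\tau)^+$ to $Wx(s,y)$ for either value of $s_l$. Writing $N_i(y)$ for the number of ones among the core variables of unit type $i$, we get from (8)

$$z_i(x(s,y))=N_i(y)-Q/2. \tag{10}$$

So the constraints of (9) do not depend on $s$. Proposition 7 uses this freedom to simplify all the nodes of the tree at once.

**Proposition 7.** There is an $s\in\{-1,1\}^M$ with the following property. Each node $\nu$ has a list of $O(k^2t)$ linear forms in $y$, all $k$-bounded, and for each vector $\omega$ of values of these forms there is a conjunction $\Phi_{\nu,\omega}$ of clauses with at most $m^5$ literals each. Whenever the forms take the values $\omega$ at $y$, the point $x(s,y)$ satisfies all the $k$-bounded inequalities on the path to $\nu$ if and only if $\Phi_{\nu,\omega}(y)=1$.

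**Proof.** Associate with each $k$-bounded inequality $\pi x\le\pi_0$ of the tree the affine function

$$f(s)=2\bigl(\pi x(s,0)-\pi_0\bigr).$$

Its coefficient vector is $\tilde\pi=(\pi\mu^1,\dots,\pi\mu^M)$, which is $m^2$-bounded. For every $y$,

$$\bigl|2(\pi x(s,y)-\pi_0)-f(s)\bigr|\le2kmQ\le m^{13}. \tag{11}$$

Apply Theorem 1 to the functions on the path to each node, with $\beta=m^{13}$, $\kappa=m^2$ and $R=m^{86}$. Condition (3) holds because $r\le m$ and $M\le m^{103}$. Since $2^t\cdot42\cdot2^{-r}<1$, some $s$ lies outside the sets $Y$ of all the nodes. Fix this $s$ and a node $\nu$.

If $f(s)>\beta$ for some inequality on the path, then by (11) no $y$ satisfies it, and we take $\Phi_{\nu,\omega}$ identically false. Otherwise, discard the inequalities with $f(s)<-\beta$, since they hold for all $y$. Call the remaining $k$-bounded inequalities on the path, and their vectors, *active*.

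*A decomposition of the active vectors.* Select active vectors one by one for as long as possible, requiring each new $\tilde\pi$ to differ in more than $\eta H/2$ positions from every linear combination of the earlier ones. Suppose that $r$ vectors are selected. The matrix of their $\tilde\pi$ keeps rank $r$ after deleting any $\eta H/2$ or fewer columns. By removing one non-singular submatrix at a time, we find at least $\eta H/(2r)\ge R$ disjoint ones. This contradicts $s\notin Y$.

So the selection stops with a set $U$ of fewer than $r$ vectors. For each active $\pi$ there is then a $u_\pi\in\operatorname{span}U$ such that Lemma 3 applies to $\pi-u_\pi$. We obtain

$$\pi=u_\pi+v_\pi W+\zeta_\pi. \tag{12}$$

*The rank of the vectors $v_\pi$.* Fix a class, and let $j\le m$ be the rank of the restrictions of the $v_\pi$ to it. Choose $j$ active vectors whose restrictions are independent. Since $jm^2\eta<1$, every type of this class has a variable at which their $j$ vectors $\zeta_\pi$ all vanish. Restrict (12) to these variables, one for each type. It shows that the $j$ vectors $(v_\pi\xi^\tau)_\tau$ lie in the span of at most $j+r$ vectors that are $k$-bounded, namely the restrictions of the chosen $\pi$ and of the members of $U$. By Lemma 2, $j\le5k^2r$.

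There are $6\ell$ classes, so all the $v_\pi$ span a space of dimension at most $30\ell k^2r$. Let $U'$ be a set of active vectors whose $v_\pi$ form a basis of this space.

*The clauses.* By (12), every active $\pi$ is a linear combination of $U\cup U'$ plus a vector that is non-zero on at most $(|U'|+1)m^4\le m^5$ core variables. Take as the list of $\nu$ the restrictions of the vectors of $U\c U'$ to the core. Once their values $\omega$ are substituted, each active inequality involves at most $m^5$ variables of $y$, so it is a conjunction of clauses in those variables. Let $\Phi_{\nu,\omega}$ consist of all these clauses. ∎

Theorem 2 combines Propositions 6 and 7 with the three known results of Section 4.

**Theorem 2.** There is an absolute constant $C$ such that, for all integers $k\ge1$ and $t\ge2$, there is a system (1) with $n\le(kt)^C$ variables and at most $n$ constraints, all $(k+1)$-bounded and with integer right-hand sides, that has the following properties.

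(1) Its LP relaxation becomes infeasible after at most $n$ successive $(k+1)$-bounded Chvátal-Gomory cuts. It also has a $(k+1,0)$-refutation with at most $2n+1$ nodes, all of whose leaves have infeasible LP relaxations.

(2) Every $(k,t)$-refutation of it has more than $2^t$ nodes.

**Proof.** Take system (9). The bound on $n$ follows from $n\le m^{223}$ and the minimal choice of the pyramid in (7).

(1) The cuts are those of Proposition 6. Branching on them in order gives the tree, since the side that violates a Chvátal-Gomory cut has an infeasible LP relaxation.

(2) Suppose that there is a $(k,t)$-refutation with at most $2^t$ nodes. Fix the draws and $s$ as in Lemma 3 and Proposition 7. We derive a protocol that contradicts Proposition 3.

*Restricting the core.* Each form in Proposition 7 takes at most $2kmQ+1$ values. So there are at most $2^{D-2}$ pairs $(\nu,\omega)$, for some integer $D=O(k^2t\log m)$.

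Restrict the core variables at random as in Proposition 5, with $\theta=1/(10m^5)$. With probability at least $3/4$, every restricted $\Phi_{\nu,\omega}$ has a decision tree of depth less than $D$. By Hoeffding's inequality, the probability that some unit type has $Q/2$ or more core variables fixed to the same value is at most

$$2me^{-Q\theta^2/2}=2me^{-m/100}<1/4.$$

Fix a restriction for which the first event occurs and the second does not. For each $i$, it can be completed so that $N_i(y)=Q/2$, and also so that $N_i(y)=Q/2+1$.

All the choices made so far are independent of the input of the players, and both players know them. On input $z\in\{0,1\}^m$, the player who holds $z_i$ completes the core variables of unit type $i$ so that $N_i(y)=Q/2+z_i$. By (10), the point $x=x(s,y)$ satisfies $z(x)=z$. Each of its coordinates is known to at least one player.

By repeating the protocol of Proposition 4, the players can test any linear inequality at $x$ with $O(\log^2m)$ bits and error probability at most $m^{-2}$.

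*Testing a node.* To decide whether $x\in F_\nu$, the players proceed in three steps.

- They exchange their partial sums of the forms of $\nu$, and so learn $\omega$. This takes $O(k^2t\log m)$ bits.
- They evaluate the decision tree of $\Phi_{\nu,\omega}$. This takes at most $D$ bits.
- They test the at most $t$ inequalities on the path that are not $k$-bounded. This takes $O(t\log^2m)$ bits.

*Finding the leaf.* Exactly one leaf $\nu$ has $x\in F_\nu$. Given two or more candidate leaves, some node has between one third and two thirds of them in its subtree. Testing that node eliminates at least one third of the candidates. So $O(t)$ node tests find $\nu$.

*Finding a violated condition.* Since $P_\nu=\emptyset$, Farkas' lemma gives affine functions $\phi_i$, $i\in I$, with

$$\phi_i\le0\ \text{ on }\{x'\in F_\nu\mid a_ix'\le b_i\},\qquad\sum_{i\in I}\phi_i\equiv1.$$

Starting with $I$, the players repeatedly halve the index set and keep a half on which the sum of the $\phi_i(x)$ is positive. After $O(\log m)$ inequality tests they have an index $i$ with $\phi_i(x)>0$. As $x\in F_\nu$, the point $x$ violates constraint $i$. Since $z(x)=z$ is binary, this constraint comes from a clause, and it identifies a condition violated by $z$.

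Fewer than $m$ randomized tests are made, so the error probability is at most $1/m$. By (7), the number of bits exchanged is

$$O(k^2t^2\log^3m)=O(m^{1/5}\log^3m).$$

For $m_0$ large enough, this contradicts Proposition 3. ∎

**Corollary 1.** There is an absolute constant $\delta>0$ such that, for each fixed $k\ge1$ and infinitely many $n$, there is a $(k+1)$-bounded system in $n$ binary variables with property (1) of Theorem 2 on which every procedure described in Proposition 1 has $S>2^{n^\delta}$.

**Proof.** By Proposition 1 and Theorem 2, $S>2^{t-2}$, and $t\ge n^{1/C}/k$. Take $\delta=1/(2C)$ and let $t$ be large. ∎

**REMARK.** For $k=1$, every constraint in Corollary 1 is, after complementing variables, a knapsack constraint with weights 1 and 2. The maximal covers that it implies, their liftings and all the other facets of its knapsack polytope are of kind (a) in Proposition 1. They are therefore not counted in $S$. Moreover, Theorem 2 allows $t$ arbitrary disjunctions on every path, so an occasional use of larger coefficients does not remove the gap.

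## 6. CONCLUSIONS

Raising the coefficient bound of the disjunctions by one unit can reduce the smallest branch-and-bound tree from size more than $2^{n^\delta}$ to linear size. In particular, appending all the maximal covers of the constraints and branching optimally on covers is not a polynomial substitute for cuts or disjunctions with the coefficient 2.

The result concerns the worst case. The exponent $\delta$ is very small and has not been optimized, and the matrix in Lemma 2 is obtained by a random choice. The hard systems themselves contain the coefficient $k+1$. We have not determined whether the same gap for branching occurs when the initial constraints are all induced by covers.
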